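\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\D{\mathbb D}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\prob{\mathbb P}
\newcommand\PP{\mathcal P}
\newcommand\HH{\mathcal H}
\newcommand\TT{\mathcal T}
\newcommand\eqd{\overset{d}{=}}
\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Classification of L\'evy processes\\ as metric measure spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of a real L\'evy process turns the Skorokhod space, with its $J$-distance, into a metric measure space. We show that two non-deterministic L\'evy processes give isomorphic spaces if and only if they have the same law up to sign, apart from one explicit family of Poisson processes with drift. If a process has unbounded variation, or arbitrarily small jumps of both signs, then the only possible isomorphisms are $x\mapsto\pm x$. We also find the isometry group of the Skorokhod space of paths continuous at the terminal time.
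\end{abstract}

\section{Introduction}

\subsection{Isomorphism of $mm$-spaces: definition and history}

A \emph{metric triplet}, or $mm$-space, is a separable metric space with a Borel probability measure. An \emph{isomorphism} of two triplets is a bijection between Borel sets of full measure which preserves the distance and the measure. By the theorem of Gromov and Vershik \cite{Gromov,Ver04}, a complete triplet is determined up to isomorphism by the law of the infinite matrix of distances between independent random points. This law is rarely computable, so concrete triplets are usually compared through coarser invariants.

One such invariant is the $mm$-entropy, the logarithm of the least number of $\ep$-balls that cover all but $\delta$ of the measure. Vershik and Lifshits \cite{VerLif} studied it for Gaussian measures. Khamzin and Lifshits \cite{KL} proved that for an $\alpha$-stable L\'evy process in Skorokhod space, with $\alpha<1$, it has order $\ep^{-\alpha}|\ln\ep|$. Related coding problems in $L^p$-norms were treated by Aurzada and Dereich \cite{AD1}.

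A motivation given in \cite{KL} is that different entropies rule out an isomorphism. Their theorem does separate the indices $\alpha\in(0,1)$, but it does not distinguish processes with different scale, skewness or drift. This leads to the question studied here: \emph{when are the triplets of two L\'evy processes isomorphic, and what can an isomorphism look like?} We answer the first part for all real L\'evy processes and the second for a wide class of them.

We have not found this question, or a description of the isometries of Skorokhod space, in the literature. The closest results known to us describe the isometries of the L\'evy distance between distribution functions (Moln\'ar \cite{Molnar}) and of the L\'evy--Prokhorov distance (Geh\'er and Titkos \cite{GT}).

Entropy reflects the geometry of small balls. Our main tool comes from the opposite end of the scale: we use horofunctions, the limits of distances to remote points. The idea of finding isometries through their action on horofunctions is known in metric geometry; see, for example, Walsh \cite{Walsh}.

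\subsection{L\'evy processes and Skorokhod space}

Let $\D$ be the space of real c\`adl\`ag functions on $[0,1]$ that are continuous at $1$, and let $\D_0:=\{x\in\D: x(0)=0\}$. Write $\|\cdot\|$ for the sup-norm and $\Theta$ for the group of increasing homeomorphisms of $[0,1]$. As in \cite{KL}, we use the $J$-distance
\[
 \rho(x,y):=\inf_{\theta\in\Theta}\max\{\|x-y\circ\theta\|,\ \|\theta-\mathrm{id}\|\}.
\]
Allowing a jump at $1$ would replace $\D$ by $\D\times\R$ with the maximum distance. This makes no difference for L\'evy processes.

A real L\'evy process $X$ with distribution $\PP_X$ defines the triplet
\[
 \TT(X):=(\D,\rho,\PP_X).
\]
Let $S_X\subset\D_0$ be the support of $\PP_X$, and let $K\subset\R\setminus\{0\}$ be the support of the L\'evy measure. If $X$ has bounded variation, then $X(t)$ is the sum of $at$ and of the jumps made up to time $t$; we call $a$ the \emph{drift}.

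Deterministic processes give one-point triplets and are excluded from now on. We call $X$ \emph{one-sided} if it has bounded variation and all its jumps have the same sign. All other processes are called \emph{two-sided}.

\subsection{The main results}

\begin{theorem}\label{th1}
Let $X,Y$ be non-deterministic real L\'evy processes. The triplets $\TT(X)$ and $\TT(Y)$ are isomorphic if and only if one of the following holds:
\begin{enumerate}
\item[a)] $Y\eqd X$ or $Y\eqd -X$;
\item[b)] after changing the sign of $X$, of $Y$, or of both if necessary, the two processes have the laws of
\[
 \kappa N(t)+at\qquad\text{and}\qquad \kappa N(t)+bt,
\]
where $N$ is a Poisson process, $\kappa>1$, and $0\le a,b\le\min\{1,\kappa-1\}$.
\end{enumerate}
\end{theorem}

In particular, the triplet of a stable process of any index $\alpha\in(0,2]$ determines all its parameters, up to the replacement of $X$ by $-X$. Recovering the drift would be impossible for a distance given by a norm, because translations are then isometries.

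Under a mild assumption the triplet determines even the individual paths.

\begin{theorem}\label{th2}
Assume that
\begin{equation}\label{cond}
 X\text{ has unbounded variation, or $K$ accumulates at $0$ from both sides.}
\end{equation}
If $Y$ is a L\'evy process and $\Phi$ is an isomorphism of $\TT(X)$ onto $\TT(Y)$, then either $\Phi x=x$ for almost all $x$, or $\Phi x=-x$ for almost all $x$.
\end{theorem}

Condition \eqref{cond} holds for the Wiener process and for all other stable processes except the totally skewed ones with $\alpha<1$. It cannot simply be dropped; see Section \ref{s:exc}.

The same method gives a theorem of Banach--Stone type. Let $\check x\in\D$ be the time reversal of $x$, defined by $\check x(t):=x((1-t)-)$ for $t<1$.

\begin{theorem}\label{th3}
The isometries of $(\D,\rho)$ onto itself are exactly the maps $x\mapsto\pm x+c$ and $x\mapsto\pm\check x+c$, where $c\in\R$.
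\end{theorem}

Section \ref{s:horo} introduces the tools. Theorem \ref{th1} is derived in Section \ref{s:class}, and Theorems \ref{th2} and \ref{th3} in Section \ref{s:rigid}. Lemmas stated without proof in these sections are proved in Section \ref{s:lemmas}. Some open questions close the article.
\medskip

We use the $1$-Lipschitz functionals
\[
 M(x):=\sup_t x(t),\qquad m(x):=\inf_t x(t),\qquad e(x):=x(1),
\]
and the stopped paths $x^t:=x(\cdot\wedge t)$. Isometries are always surjective. The distance $\rho$ is not complete, and $\widehat A$ denotes the completion of $A\subset\D$. The completion of $\D$ is described in \cite{LV}, but we only need it as an abstract space. Lipschitz functionals are extended to completions without change of notation. An isomorphism of $\TT(X)$ onto $\TT(Y)$ preserves the measures of balls, so it induces an isometry $\widehat S_X\to\widehat S_Y$, which we denote by the same letter.

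\section{Horofunctions and supports}\label{s:horo}

A \emph{horofunction} of an unbounded set $A\subset\D$ is a finite pointwise limit on $A$ of functions $\rho(\cdot,z_n)-c_n$, where $z_n\in A$ leave every bounded set and $c_n\in\R$. Let $\HH(A)$ be the set of horofunctions. They are $1$-Lipschitz, and allowing $z_n\in\widehat A$ gives the same set. Hence an isometry $\Phi:\widehat A\to\widehat{A'}$ induces a bijection $h\mapsto h\circ\Phi$ of $\HH(A')$ onto $\HH(A)$.

Call a sequence $(z_n)$ in $\D$ with $\|z_n\|\to\infty$ \emph{regular} if the limit
\begin{equation}\label{norm}
 h(x):=\lim\big(\rho(x,z_n)-\|z_n\|\big)
\end{equation}
exists for all $x\in\D$, the limits
\[
 p:=\lim\,(M(z_n)-\|z_n\|),\qquad q:=\lim\,(-m(z_n)-\|z_n\|),
\]
\[
 r_i:=\lim\,(|z_n(i)|-\|z_n\|),\qquad i=0,1,
\]
exist in $[-\infty,0]$, and $z_n(i)=s_i|z_n(i)|$ with fixed signs $s_0,s_1$. Note that $\max\{p,q\}=0$. Since $\D$ is separable and $\rho(0,z)=\|z\|$, every unbounded sequence has a regular subsequence. Thus every horofunction of $A$ is, up to an additive constant, the restriction of a function \eqref{norm}.

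\begin{lemma}\label{l:horo}
For a regular sequence the following statements hold on $\D$.
\begin{enumerate}
\item[1)] $h\ge p-M$, \ $h\ge q+m$, \ and $h(x)\ge r_i-s_ix(i)$ for $i=0,1$.
\item[2)] If $r_1=-\infty$, then $h(x)\le h(x^t)$ for all $t$.
\item[3)] If $q=-\infty$ and $x\le y$ pointwise, then $h(y)\le h(x)$.
\item[4)] If $q=r_0=-\infty$, then $-M\le h\le -e$. If also $r_1=-\infty$, then $h=-M$.
\end{enumerate}
\end{lemma}

We also use the versions of this lemma obtained by changing the sign and by reversing time.

\begin{lemma}\label{l:supp}
\begin{enumerate}
\item[1)] If $X$ has bounded variation, then $S_X$ is the closure of the set of paths $at+\sum_{i=1}^n u_i\mathbf 1_{\{t\ge t_i\}}$, where $n\ge0$, $u_i\in K$, and $0<t_1<\dots<t_n<1$.
\item[2)] Under \eqref{cond}, $S_X$ contains all continuous functions from $\D_0$. It also contains $x^t$ whenever $x\in S_X$ is continuous at $t$.
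\item[3)] If $X$ is two-sided, then each of $S_X$ and $-S_X$ contains sequences $(f_n)$ and $(g_n)$ such that
\begin{gather}
 e(f_n)\to\infty,\qquad M(f_n)-e(f_n)\to0,\qquad m(f_n)\to0;\label{fn}\\
 M(g_n)\to\infty,\qquad m(g_n)\text{ and }e(g_n)\text{ are bounded}.\label{gn}
\end{gather}
If $X$ is one-sided with positive jumps, then $S_X$ contains a sequence satisfying \eqref{fn}.
\end{enumerate}
\end{lemma}

In $\D$ and $\D_0$ we can take $f_n(t)=nt$ and $g_n(t)=nt(1-t)$. By Lemma \ref{l:horo}, a regular subsequence of $(f_n)$ produces the horofunction $-e$, and a regular subsequence of $(g_n)$ produces $-M$.

\section{The classification of triplets}\label{s:class}

\subsection{Two-sided processes}

For functions on $A$, write $g\preceq h$ if $g-h$ is bounded above. Call $h\in\HH(A)$ \emph{minimal} if every $g\in\HH(A)$ with $g\preceq h$ satisfies $h\preceq g$.

\begin{lemma}\label{l:min}
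Let $A$ be $\D$, $\D_0$, or the support of a two-sided process. Its minimal horofunctions are exactly $-M+c$ and $m+c$, $c\in\R$.
\end{lemma}

\begin{proof}
If $h\preceq-M$, then $h(g_n)\to-\infty$. Part 1) of Lemma \ref{l:horo} gives $q=r_0=r_1=-\infty$, and part 4) gives $h=-M+c$. Symmetrically, $h\preceq m$ implies $h=m+c$. So the listed functions are minimal. There are no others, because $\max\{p,q\}=0$ implies that every horofunction satisfies $-M\preceq h$ or $m\preceq h$.
\end{proof}

\begin{lemma}\label{l:end}
Let each of $S,S'$ be $\D_0$ or the support of a two-sided process, and let $\Phi:\widehat S\to\widehat{S'}$ be an isometry. Then $e\circ\Phi=e$ or $e\circ\Phi=-e$.
\end{lemma}

\begin{proof}
The two families of Lemma \ref{l:min} are distinct, and $\Phi$ either preserves or interchanges them. Replacing $\Phi,S'$ by $-\Phi,-S'$ if necessary, we get $M\circ\Phi=M+c_1$ and $m\circ\Phi=m+c_2$. By \eqref{fn} and its mirror image, $\inf M=\sup m=0$ on both sets. Hence $c_1=c_2=0$.

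It remains to characterize $e$ through $M$ and $m$. We claim that $-e$ is the largest horofunction $h$ such that
\[
 m\not\preceq h\qquad\text{and}\qquad \inf_S\,(h+M)=0.
\]
The function $-e$ has these properties by \eqref{fn}. Conversely, let $h=h_0+c$ have them, where $h_0$ is of the form \eqref{norm}. The first property forces $q=-\infty$, and $r_0=-\infty$ since $S\subset\D_0$. So $-M\le h_0\le-e$. By \eqref{fn} we have $\inf_S(h_0+M)=0$. Therefore $c=0$ and $h\le-e$.
\end{proof}

If $X,Y$ are two-sided and their triplets are isomorphic, Lemma \ref{l:end} gives $Y(1)\eqd\pm X(1)$. The law of a L\'evy process is determined by its law at time $1$, so case a) of Theorem \ref{th1} holds.

\subsection{One-sided processes}\label{s:one}

Let $X$ be one-sided with positive jumps and drift $a$, and put $x_0(t):=at$. Then $x_0\in S_X$, and $x-x_0$ is non-decreasing for every $x\in S_X$. Therefore $m\ge-|a|$ and $M-e\le|a|$ on $S_X$, and
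\begin{equation}\label{mu}
 \mu(x):=e(x)-a=\rho(x,x_0).
\end{equation}
Every regular sequence in $S_X$ has $q=r_0=-\infty$, so $-M\le h\le-e$. In particular, any two horofunctions differ by a bounded function. For a two-sided process this fails, by \eqref{gn}. Thus \emph{a one-sided and a two-sided process never have isomorphic triplets}.

Let now $\Phi$ be an isomorphism of $\TT(X)$ onto $\TT(Y)$, where both processes are one-sided. After changes of sign, both have positive jumps. Let $a,b$ be their drifts. By part 3) of Lemma \ref{l:horo}, the point $x_0$ maximizes every horofunction. By \eqref{mu}, no other point of $\widehat S_X$ maximizes $-e$. Hence $\Phi$ sends the path $at$ to the path $bt$ and preserves $\mu$. It follows that $X(1)-a\eqd Y(1)-b$, so \emph{the L\'evy measures of $X$ and $Y$ coincide}.

Next we check that
\begin{equation}\label{neg}
 \sup_{h\in\HH(S_X)}\ \sup_{x\in S_X}\big(h(x)-h(x_0)+\mu(x)\big)=\max\{-a,0\}.
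\end{equation}
We may take $h$ of the form \eqref{norm}. The upper bound follows from $h(x)\le-e(x)$ and $h(x_0)\ge-\max\{a,0\}$. For $a\ge0$ it is attained at $x=x_0$. For $a<0$, fix $u\in K$ and obtain $z_n$ by adding to $x_0$ exactly $n$ jumps of size $u$ inside $(0,1/n)$. Then $\rho(x_0,z_n)=nu$ and $\|z_n\|=nu+O(1/n)$. A regular subsequence therefore has $h(x_0)=0$. The expression in \eqref{neg} is then at least $e(x)-M(x)-a$, which tends to $-a$ along \eqref{fn}.

The left-hand side of \eqref{neg} is preserved by $\Phi$. So either $a=b$, or both drifts are non-negative. In the latter case the paths are monotone, all horofunctions equal $-e+c$, and we have to work at finite distances.

\begin{lemma}\label{l:drift}
Let $X,Y$ be subordinators with the same non-zero L\'evy measure and with drifts $0\le a<b$. If some isometry $\widehat S_X\to\widehat S_Y$ preserves $\mu$, then $K$ is a single point $\kappa$, and $b\le\min\{1,\kappa-1\}$.
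\end{lemma}

This is case b). The necessity in Theorem \ref{th1} is proved.

\subsection{The exceptional family}\label{s:exc}

Case a) is clearly sufficient. For case b) we use the following fact. Let $\Gamma_x$ be the closure of the graph $\{(t,x(t))\}$, with no vertical segments added. Equip the plane with the maximum norm.

\begin{lemma}\label{l:haus}
If $x,y\in\D_0$ are non-decreasing, then $\rho(x,y)$ equals the Hausdorff distance between $\Gamma_x$ and $\Gamma_y$.
\end{lemma}

Let $0\le a\le\min\{1,\kappa-1\}$. Let $x,y$ be paths of $\kappa N(t)+at$ with ordered jump times $(t_i)_{i\le n}$ and $(t'_i)_{i\le n'}$. We claim that
\begin{equation}\label{poisson}
 \rho(x,y)=\begin{cases}\max_i|t_i-t_i'|,& n=n',\\ \kappa\,|n-n'|,& n\ne n'.\end{cases}
\end{equation}

Let $n=n'$. The piecewise linear time change matching the jumps gives the upper bound, which is less than $1$. Any $\theta$ that does not match all the jumps has $\|x-y\circ\theta\|\ge\kappa-a\ge1$. This gives the lower bound.

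Let $n>n'$. The lower bound comes from the values at $1$. For $i\le n'$, any two points of the graphs reached after exactly $i$ jumps are within distance $1$ of each other. A point of $\Gamma_x$ reached after more than $n'$ jumps is within $\kappa(n-n')$ of $(1,y(1))$. Lemma \ref{l:haus} gives the upper bound.

The right-hand side of \eqref{poisson} does not involve $a$. So adding $(b-a)t$ is an isomorphism, and Theorem \ref{th1} is proved.

Formula \eqref{poisson} also shows that these triplets have many automorphisms. For any set of values of $n$, one may reflect the jump times about $1/2$ in all paths with $n$ jumps.

\section{The description of isomorphisms}\label{s:rigid}

For a word $w=(w_1,\dots,w_k)\in\R^k$ define the $1$-Lipschitz functional
\[
 \pi_w(x):=\inf_{t_1\le\dots\le t_k}\ \max_i|x(t_i)-w_i|.
\]
These functionals record the values visited by $x$ and their order, but not the times of the visits. We first show that they are intrinsic, and then recover the time.

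\begin{lemma}\label{l:words}
Let $S$ be $\D_0$ or the support of a process satisfying \eqref{cond}. An isometry of $\widehat S$ that preserves $e$ preserves every $\pi_w$.
\end{lemma}

\begin{lemma}\label{l:steps}
Let $K\subset\R\setminus\{0\}$ accumulate at $0$, and let $S$ be the closure of the set of step functions in $\D_0$ with jumps in $K$. An isometry of $\widehat S$ that preserves every $\pi_w$ is the identity.
\end{lemma}

For unbounded variation we recover the time by counting oscillations. That the geometric trajectory of a Markov process can determine its clock is a classical phenomenon, see Chacon and Jamison \cite{CJ}; we prove the version we need. Let $V_\ep(x;s,t)$ be the largest $k$ for which there are points
\begin{equation}\label{family}
 s\le s_1<t_1\le s_2<\dots\le s_k<t_k\le t\quad\text{with all }|x(t_i)-x(s_i)|>\ep.
\end{equation}
This number is finite, and for $s\le t\le u$ we have
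\begin{equation}\label{add}
 0\le V_\ep(x;s,u)-V_\ep(x;s,t)-V_\ep(x;t,u)\le1.
\end{equation}

\begin{lemma}\label{l:clock}
If $X$ has unbounded variation, there is a sequence $\ep_j\to0$ such that for $\PP_X$-almost all $x$ we have $V_{\ep_j}(x;0,1)\to\infty$ and
\begin{equation}\label{lln}
 \frac{V_{\ep_j}(x;0,t)}{V_{\ep_j}(x;0,1)}\to t\qquad\text{uniformly in }t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
The process $X$ is two-sided, hence so is $Y$, by Section \ref{s:one}. By Lemma \ref{l:end}, after replacing $\Phi,Y$ by $-\Phi,-Y$ if necessary, $\Phi$ preserves $e$. Then $\PP_Y=\PP_X$, and $\Phi$ preserves all $\pi_w$ by Lemma \ref{l:words}.

Suppose that $X$ has bounded variation. Then $K$ accumulates at $0$ from both sides, so the paths $\pm at$ are uniform limits of step functions with jumps in $K$. Their jump times can be chosen to avoid any given finite set. By part 1) of Lemma \ref{l:supp}, $S_X$ has the form required in Lemma \ref{l:steps}, and $\Phi$ is the identity.

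Suppose that $X$ has unbounded variation. Since $\Phi$ preserves $\PP_X$, for almost every $x$ both $x$ and $y:=\Phi x$ satisfy the conclusion of Lemma \ref{l:clock}. The inequality $V_\ep(x;0,1)\ge k$ holds if and only if $\pi_w(x)=0$ for some $w\in\R^{2k}$ with all $|w_{2i}-w_{2i-1}|>\ep$. Hence
\[
 V_\ep(x;0,1)=V_\ep(y;0,1)=:k.
\]
Take a family \eqref{family} of $k$ intervals for $x$, and let $w$ list the values of $x$ at their endpoints. As $\pi_w(y)=0$, there is a family $(s_i',t_i')_{i\le k}$ of the same kind for $y$, with $|x(t_i)-y(t_i')|\le\ep$. Both families are maximal, so by \eqref{add}
\[
 V_\ep(x;0,t_i)=i=V_\ep(y;0,t_i').
\]
Fix $t\in(0,1)$, and take $\ep=\ep_j$ and $i=\lceil tk\rceil$. By \eqref{lln}, both $t_i$ and $t_i'$ tend to $t$. Thus $x(t)=y(t)$ at all common continuity points in $(0,1)$, and $x=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The listed maps are isometries. Let $\Phi$ be an arbitrary one. By Lemma \ref{l:min}, after a change of sign we have $M\circ\Phi=M+c_1$ and $m\circ\Phi=m+c_2$. Since $\inf(M-m)=0$, the two constants are equal. Subtracting them, we may assume that $\Phi$ preserves $M$ and $m$. Then it fixes every constant function.

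Put $f(x):=(\Phi x)(0)$. The functions $\pm e$ are horofunctions of $\D$. By time reversal so are $x\mapsto\pm x(0)$, and hence so are $\pm f$. Since $f(0)=0$, both $-f$ and $f$ have the form \eqref{norm}. Denote their parameters by $p,q,r_i$ and $p',q',r_i'$, respectively.

On constants we have $f(c)=c$, so part 1) of Lemma \ref{l:horo} gives $q=p'=-\infty$. If $r_0=r_1=-\infty$, then $f=M=M\circ\Phi$. This would mean $y(0)=M(y)$ for all $y\in\D$, which is false. So some $r_i$ is finite. For every such $i$ we have $s_i=1$, because $q=-\infty$, and hence $f(x)\le x(i)-r_i$. Symmetrically, some $r_j'$ is finite, and $f(x)\ge x(j)+r_j'$ for every such $j$.

The difference $x(1)-x(0)$ is unbounded in both directions, so any such $i$ and $j$ coincide. Thus $r_{1-i}=r'_{1-i}=-\infty$. Part 4) of Lemma \ref{l:horo} and its mirror versions give $-f(x)\le-x(i)$ and $f(x)\le x(i)$. So $f(x)=x(i)$.

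After a time reversal if necessary, $\Phi$ preserves $x(0)$. For each $c$, the map $x\mapsto\Phi(x+c)-c$ is then an isometry of $\D_0$. By Lemmas \ref{l:end}, \ref{l:words} and \ref{l:steps}, the last with $K=\R\setminus\{0\}$, it equals $\pm\mathrm{id}$. The sign is plus because $M$ is preserved. Hence $\Phi$ is the identity.
\end{proof}

\section{Proofs of lemmas}\label{s:lemmas}

We begin with a standard device from the theory of the Fr\'echet distance. Let $(I_i)_{i\le n}$ and $(I'_j)_{j\le k}$ be partitions of $[0,1]$ into consecutive non-degenerate intervals of the form $[s,t)$, with the last one closed. A \emph{staircase} is a sequence of pairs $(i_l,j_l)$ leading from $(1,1)$ to $(n,k)$ by steps $(1,0)$, $(0,1)$, $(1,1)$.

For every staircase there is $\theta\in\Theta$ whose graph lies in $\bigcup_l I_{i_l}\times I'_{j_l}$. Indeed, refine the partitions to consecutive intervals $A_l\subset I_{i_l}$ and $A_l'\subset I'_{j_l}$, and map $A_l$ affinely onto $A_l'$.

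Define the pseudometric $F(x,z):=\inf_{\theta}\|x-z\circ\theta\|$. Clearly,
\begin{equation}\label{Frho}
 \rho\vee1=F\vee1.
\end{equation}
If $\varphi,\psi$ are continuous non-decreasing maps of $[0,1]$ onto itself, then
\begin{equation}\label{wait}
 F(x,z)\le\|x\circ\varphi-z\circ\psi\|.
\end{equation}
To see this, take partitions on whose intervals $x$ and $z$, respectively, oscillate by less than $\eta$. The cells visited by the curve $(\varphi,\psi)$ form a staircase, which gives \eqref{wait} up to $2\eta$. In words, when estimating $F$ we may let either path wait while the other one moves.

\subsection{Proof of Lemma \ref{l:horo}}

Part 1) holds because $M$, $m$, $x(0)$ and $x(1)$ are $1$-Lipschitz. By \eqref{Frho}, we may replace $\rho$ by $F$ in \eqref{norm}. We have
\begin{align*}
 F(x,z)&\le\max\{F(x^t,z),\ \|x\|+|z(1)|\},\\
 F(y,z)&\le\max\{F(x,z),\ \|y\|-m(z)\}\qquad\text{if }x\le y,\\
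 F(x,z)&\le\max\{\|x\|+|z(0)|,\ M(z)-x(1),\ x(1)-m(z)\}.
\end{align*}
For the first bound, match $x^t$ with $z$, then let $z$ wait at time $1$ while $x$ finishes. The second follows from $z\circ\theta-y\le z\circ\theta-x$. For the third, let $z$ wait at time $0$ while $x$ runs, then let $x$ wait at time $1$ while $z$ runs.

Put $z=z_n$, subtract $\|z_n\|$ and pass to the limit. This gives parts 2) and 3), and the bound $h\le-e$ in part 4). The bound $h\ge-M$ holds since $p=0$. Finally, if also $r_1=-\infty$, then $h(x)\le h(x^t)\le-x(t)$ for all $t$, so $h=-M$.

\subsection{Proof of Lemma \ref{l:supp}}

1) Deleting the small jumps shows that $X$ is almost surely a uniform limit of the listed paths. Conversely, fix one such path and $\eta>0$. For small $\gamma$, the jumps of $X$ of modulus at most $\gamma$ have total modulus less than $\eta$ with positive probability. Independently, with positive probability there are exactly $n$ other jumps, with times and sizes as close as we like to $t_i$ and $u_i$. So the path lies in $S_X$.

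2) We use the following criterion \cite{Simon}; see also \cite[Proposition 1.1]{AD2}. A real L\'evy process satisfies $\prob(\|X\|<\eta)>0$ for all $\eta>0$, unless it has bounded variation, its drift $a$ is non-zero, and $K$ does not accumulate at $0$ from the side opposite to $a$.

Under \eqref{cond} this applies to $X(Tt)-ct$ for all $T>0$ and $c\in\R$. By independence of increments, $S_X$ contains all continuous piecewise linear functions in $\D_0$, and hence all continuous ones.

If $x\in S_X$ is continuous at $t$, the map $y\mapsto y^t$ is continuous at $x$. So the event $\rho(X^t,x^t)<\eta$ has positive probability. So does the independent event $\|X-X^t\|<\eta$. Hence $x^t\in S_X$.

3) For unbounded variation take $f_n(t)=nt$ and $g_n(t)=nt(1-t)$. For bounded variation choose $u\in K$ with $u>0$. To get $f_n$, add to the path $at$ exactly $n$ jumps of size $u$ in each of $(0,1/n)$ and $(1-1/n,1)$. To get $g_n$, add $n$ jumps of size $u$ followed by $\lfloor nu/|v|\rfloor$ jumps of a negative size $v\in K$. The same construction applies to $-X$.

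\subsection{Proof of Lemma \ref{l:haus}}

Let $d$ be the Hausdorff distance. Clearly $d\le\rho(x,y)$. Take partitions $(I_i)_{i\le n}$ and $(I_j')_{j\le k}$ into intervals shorter than $\eta$ on which $x$ and $y$, respectively, oscillate by less than $\eta$. Let $P_i$ and $Q_j$ be the points of the graphs over the left endpoints.

Both sequences are non-decreasing in each coordinate. Therefore the sets $\{j:|P_i-Q_j|\le d+\eta\}$ are integer intervals $[l_i,l_i']$ with non-decreasing endpoints. By the definition of $d$, they are non-empty and cover $\{1,\dots,k\}$. Hence $l_1=1$, $l_n'=k$ and $l_{i+1}\le l_i'+1$.

Build a staircase by moving in row $i$ up to $(i,l_i')$ and then stepping to $(i+1,\,l_i'\vee l_{i+1})$. It stays within these intervals, so $\rho(x,y)\le d+3\eta$.

\subsection{Proof of Lemma \ref{l:drift}}

We write all formulas for $X$; the same ones hold for $Y$, with $b$ in place of $a$. The isometry $\Phi$ maps each level $L_u:=\{\xi\in\widehat S_X:\mu(\xi)=u\}$ onto its counterpart. An \emph{arc} is a homeomorphic image of $[0,1]$.

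For $u\in K$ and $0<s<1$ put $y_{u,s}(t):=at+u\mathbf 1_{\{t\ge s\}}$. Then
\begin{equation}\label{single}
 \rho(y_{u,s},y_{u,s'})=\min\Big\{(a\vee1)|s-s'|,\ \frac{u}{1+(a\wedge1)}\Big\}.
\end{equation}
Indeed, let $s<s'$. The graphs differ only over $[s,s']$. Take the upper point of the first graph over $s'-\tau$, where $0\le\tau\le s'-s$. Its distance to the upper piece of the second graph is $(a\vee1)\tau$, and its distance to the lower piece is $\max\{u-a\tau,\,u/(1+a)\}$. The lower points of the second graph are treated symmetrically. Maximizing the smaller distance over $\tau$ and applying Lemma \ref{l:haus} gives \eqref{single}.

Thus $s\mapsto y_{u,s}$ extends to $[0,1]$ and parametrizes an arc $T_u\subset L_u$ of length $a\vee1$.

\medskip\noindent
\emph{1) The case $\inf K=0$ is impossible.} Let $J(x)$ be the largest jump of $x$. This functional is $2$-Lipschitz, and $J\le\mu$. We have
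\begin{equation}\label{Jbound}
 \rho(x,y)\le r:=\max\Big\{|\mu(x)-\mu(y)|,\ \frac{J(x)\vee J(y)}2,\ \frac{\mu(x)\vee\mu(y)}{1+a}\Big\}.
\end{equation}
To prove this for $x,y\in S_X$, fix $t$. The bounds $at\le x(t)\le at+\mu(x)$, the same bounds for $y$, and $|x(1)-y(1)|\le r$ give
\[
 y((t+r)\wedge1)\ge x(t)-r,\qquad y((t-r)\vee0)\le x(t)+r.
\]
The jumps of $y$ are at most $2r$, so $\Gamma_y$ comes within $r$ of $(t,x(t))$. Symmetry and Lemma \ref{l:haus} give \eqref{Jbound}, which extends to $\widehat S_X$ by continuity.

Fix $u\in K$ with $u<1/3$. By \eqref{single} and \eqref{Jbound}, the diameter of $L_u$ is $u/(1+(a\wedge1))$. Hence $a\wedge1=b\wedge1$, that is, $1\le a<b$. Call an arc in $L_u$ \emph{blocking} if it contains at least one point of every pair in $L_u$ at distance $u/2$.

Suppose that $a>1$. By \eqref{Jbound}, such a pair contains a point with $J=\mu=u$. This point is a limit of paths $y_{u,s}$, so it lies in $T_u$. Thus $T_u$ is blocking. On the other hand, every point of $T_u$ is at distance $u/2$ from every continuous path in $L_u$. These paths include all $at+w(t)$ with $w$ continuous and non-decreasing from $0$ to $u$. They contain a two-dimensional simplex, so they do not fit in an arc. Hence every blocking arc contains $T_u$, and the least length of a blocking arc is $a$.

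Suppose that $a=1$. Consider the continuous paths with $w=u$ on $[1/3,1]$, and those with $w=0$ on $[0,2/3]$. Looking near $t=1/2$, we see that any path of the first family is at distance $u/2$ from any path of the second. A blocking arc would contain one of the two families entirely. Neither fits in an arc, so there is no blocking arc.

For $Y$ the least length of a blocking arc is $b$. In both cases this is a contradiction.

\medskip\noindent
\emph{2) The restriction on the drifts.} Now $\kappa:=\min K>0$. If two paths are at distance less than $\kappa/2$, they have equally many jumps, and corresponding jump times differ by at most that distance. So the number of jumps extends to a locally constant function on $\widehat S_X$. For $v\in K$, the points of $L_v$ with one jump form $T_v$. In particular, $L_\kappa=T_\kappa$.

Comparing the lengths of $T_\kappa$ for $X$ and $Y$ gives $b\le1$. Comparing the diameters gives
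\[
 \min\{1,\kappa/(1+a)\}=\min\{1,\kappa/(1+b)\},
\]
so $\kappa\ge1+b>1$. Formula \eqref{single} becomes $\rho(y_{v,s},y_{v,s'})=|s-s'|$.

A point of $L_v$ with $n\ge2$ jumps lies in a topological $n$-simplex inside $L_v$, obtained by fixing the sizes of the jumps and varying their times. So $T_v$ is the only connected component of $L_v$ that is an arc. Therefore $\Phi$ maps $T_v$ onto its counterpart, by $s\mapsto s$ or by $s\mapsto1-s$.

\medskip\noindent
\emph{3) There is no $v\in K$ with $\kappa<v<2\kappa$.} For such $v$ and small $\tau>0$,
\[
 \max_{\pm}\rho(y_{\kappa,1/2},\,y_{v,1/2\pm\tau})=v-\kappa+a\tau.
\]
The upper bound is obtained by matching the two jumps. The lower bound is the distance from the value $a/2+\kappa$ to the range of $y_{v,1/2+\tau}$. By step 2), the left-hand side is the same for $X$ and $Y$. This contradicts $a<b$.

\medskip\noindent
\emph{4) There is no $v\in K$ with $v\ge2\kappa$.} Matching the jumps gives $F(y_{v,s},y_{v,s'})\le a|s-s'|$. By \eqref{Frho}, the function $s\mapsto1\vee\rho(\zeta,y_{v,s})$ is $a$-Lipschitz for every $\zeta\in\widehat S_X$. By step 2), the same must hold in $\widehat S_Y$, with the same constant $a$.

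Let $n:=\lfloor v/\kappa\rfloor\ge2$. Let $\zeta\in\widehat S_Y$ be the limit of paths with $n$ jumps of size $\kappa$ whose times tend to $1$. By Lemma \ref{l:haus}, $1\vee\rho(\zeta,y_{v,1-\tau})$ is the maximum of $1$ and the Hausdorff distance between the sets of values
\[
 [0,b]\cup\{b+\kappa,\dots,b+n\kappa\}\qquad\text{and}\qquad[0,b-b\tau]\cup[v+b-b\tau,\,v+b].
\]
For small $\tau$ this equals
\[
 \max_{1\le i<n}\min\{i\kappa+b\tau,\ v-i\kappa-b\tau\}.
\]
Indeed, this expression is at least $\kappa-b\tau$, while all other contributions are at most $\max\{1,\,b\tau,\,v-n\kappa\}$. It is piecewise linear in $\tau$ with slopes $\pm b$, so it is not $a$-Lipschitz.

We conclude that $K=\{\kappa\}$.

\subsection{Proof of Lemma \ref{l:words}}

A \emph{letter} is a function $\ell(u)=\sigma(c-u)$, where $\sigma=\pm1$ and $c\in\R$. For a sequence of letters $W=(\ell_1,\dots,\ell_k)$ put
\[
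 h_W(x):=\inf_{t_1\le\dots\le t_k}\ \max_i\ell_i(x(t_i)),\qquad h_\varnothing:=-\infty.
\]

For $k\ge1$ this is a horofunction of $S$. Indeed, let $z_R\in S$ vanish outside $k$ consecutive disjoint triangular spikes, with tips at heights $c_i+\sigma_iR$. Looking at the tips gives $F(x,z_R)\ge R+h_W(x)$. For the reverse bound, let $x$ wait at $t_i$ while $z_R$ runs through its $i$-th spike, and let $z_R$ wait at height $0$ while $x$ moves. By \eqref{wait} and \eqref{Frho}, for each $x$ we get $\rho(x,z_R)=R+h_W(x)$ for all large $R$.

Let $W\ell$ be $W$ followed by one more letter. We claim that \emph{$h_{W\ell}$ is the largest $g\in\HH(S)$ that is bounded above and satisfies}
\begin{equation}\label{rec}
 g\le\max\{h_W,\ \ell\circ e\}.
\end{equation}
Taking all times equal to $0$ shows that $h_{W\ell}$ is bounded above. Taking the last time equal to $1$ shows that it satisfies \eqref{rec}.

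Conversely, let $g$ have both properties. Since $e$ is unbounded in both directions on $S$, part 1) of Lemma \ref{l:horo} forces $r_1=-\infty$. If $x\in S$ is continuous at $t$, then $x^t\in S$, and part 2) of that lemma gives
\[
 g(x)\le g(x^t)\le\max\{h_W(x^t),\ \ell(x(t))\}.
\]
Given $t_1\le\dots\le t_{k+1}$, let $t$ decrease to $t_{k+1}$ through continuity points, or take $t=1$ if $t_{k+1}=1$. Taking the infimum over the $t_i$ yields $g\le h_{W\ell}$, which proves the claim.

By induction on $k$, an isometry preserving $e$ preserves every $h_W$.

Given $w\in\R^k$, form $W_n$ by replacing each $w_i$ with $n$ copies of the pair of letters $w_i-u$, $u-w_i$. Clearly $h_{W_n}\le\pi_w$. Fix $x$ and a partition on whose intervals $x$ oscillates by less than $\eta$. Let $n$ exceed the number of intervals. Then, for any choice of times and each $i$, some pair replacing $w_i$ has both its times in one interval. Therefore $\pi_w(x)\le h_{W_n}(x)+\eta$.

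So $h_{W_n}\to\pi_w$ pointwise on $S$, and on $\widehat S$ by the Lipschitz property. Hence $\pi_w$ is preserved.

\subsection{Proof of Lemma \ref{l:steps}}

Let $x$ be a step function with jumps in $K$ and successive values $v=(v_0,\dots,v_n)$, where $v_0=0$ and $n\ge1$. Let $\gamma$ be the least distance between distinct values. Let $\Sigma$ be the set of all step functions with the same successive values, parametrized by their vectors $\mathbf t$ of jump times. On $\Sigma$ we have
\[
 \min\{\gamma,|\mathbf t-\mathbf t'|_\infty\}\le\rho\le|\mathbf t-\mathbf t'|_\infty.
\]
So $\widehat\Sigma$ is the simplex $\{0\le t_1\le\dots\le t_n\le1\}$, and on it $\rho$ agrees with the maximum norm at distances below $\gamma$.

We claim that
\begin{equation}\label{class}
 \widehat\Sigma=\{\xi\in\widehat S:\ \pi_w(\xi)=\pi_w(x)\text{ for all }w\}.
\end{equation}
One inclusion is clear. Let $\xi$ belong to the right-hand side, let $x_j\in S$ converge to $\xi$, and let $\eta<\gamma/4$. Since $\pi_w$ is $1$-Lipschitz in $w$, the convergence $\pi_w(x_j)\to\pi_w(x)$ is uniform over bounded sets of words of length at most $n+2$.

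Words of length one show that, for large $j$, every value of $x_j$ is within $\eta$ of some $v_i$. Rounding $x_j$ to these values gives a step function $y_j$ with $\|x_j-y_j\|\le\eta$. Let $w$ be a word of length at most $n+2$ composed of the $v_i$. Each of $\pi_w(y_j)$ and $\pi_w(x)$ is either $0$ or at least $\gamma$, and they differ by at most $2\eta$. So they vanish together.

Taking $w=v$, we see that $v$ is a subsequence of the successive values of $y_j$. If $y_j$ had $n+2$ or more successive values, the first $n+2$ would form a word with $\pi_w(y_j)=0$ and $\pi_w(x)\ne0$. Thus $y_j\in\Sigma$. Letting $\eta\to0$ proves \eqref{class}.

By \eqref{class}, our isometry $\Phi$ maps $\widehat\Sigma$ onto itself. Both $\Phi$ and $\Phi^{-1}$ preserve small distances in the maximum norm. By convexity both are $1$-Lipschitz in that norm, so they preserve all distances in it.

Mankiewicz's theorem \cite{Mank} states that an isometry between closed convex sets with non-empty interior in normed spaces is the restriction of an affine isometry. So $\Phi$ permutes the vertices of the simplex and fixes its barycentre, which is $t_i=i/(n+1)$.

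Thus $\Phi$ fixes every step function with jumps in $K$ and steps of equal duration. These functions are dense in $S$. Indeed, move the jumps of a given step function to the nearest points $i/k$, $0<i<k$. At each remaining such point insert a jump from $K$ of modulus less than $k^{-2}$, and let $k\to\infty$. Hence $\Phi$ is the identity.

\subsection{Proof of Lemma \ref{l:clock}}

Regard $X$ as defined on $[0,\infty)$. Fix $n$ and put $V:=V_\ep(X;0,1/n)$. The variation of $X$ on $[0,1/n]$ is infinite, so $V\to\infty$ almost surely as $\ep\to0$.

For $j\ge1$, the stopping time $\tau:=\inf\{s:V_\ep(X;0,s)\ge j\}$ satisfies $V_\ep(X;0,\tau)\le j$. By \eqref{add}, the event $V\ge j+k+1$ implies $\tau<1/n$ and $V_\ep(X;\tau,\tau+1/n)\ge k$. The strong Markov property gives
\[
 \prob(V\ge j+k+1)\le\prob(V\ge j)\,\prob(V\ge k).
\]
Let $j_0$ be the least integer with $\prob(V\ge j_0)\le1/2$. Then $\prob(V\ge i(j_0+1))\le2^{-i}$ for all $i$, and $\E V\ge(j_0-1)/2$. Since $j_0\to\infty$, we get $\E V^2\le C(\E V)^2$ for small $\ep$, where $C$ is an absolute constant.

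Let $t\in[0,1]$ be a multiple of $1/n$. By \eqref{add}, $V_\ep(X;0,t)$ differs by at most $n$ from a sum of $nt$ independent copies of $V$. Hence
\[
 \limsup_{\ep\to0}\ \E\Big(\frac{V_\ep(X;0,t)}{n\,\E V}-t\Big)^2\le\frac Cn.
\]
For rational $t$, apply this at $t$ and at $1$, with $n$ an arbitrarily large multiple of the denominator of $t$. It follows that $V_\ep(X;0,t)/V_\ep(X;0,1)\to t$ in probability. Along a subsequence, the convergence holds almost surely for all rational $t$. Monotonicity in $t$ makes it uniform.

\section{Further research directions}

\subsection{Automorphisms in the remaining cases}

Theorem \ref{th1} covers all non-deterministic L\'evy processes, but we have described the isomorphisms only under \eqref{cond}. In particular, we do not know whether the triplet of a stable subordinator has a non-trivial automorphism. Its only horofunctions are $-e+c$, so another method is needed.

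\subsection{Weaker equivalences}

The order of the $mm$-entropy found in \cite{KL} survives measure preserving bi-Lipschitz maps, whereas our invariants need exact distances. Adding a drift is such a map. It would be interesting to know whether the skewness of a stable process is a bi-Lipschitz invariant, up to sign.

\end{document}
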